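# Merit Functions without Traps for a Class of Stochastic Linear Complementarity Problems with Finitely Many Elements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several methods for stochastic linear complementarity problems with finitely many elements minimize a merit function of the mean problem plus a least squares penalty on the scenario inequalities. We ask which continuous merit functions $\Psi(x,w)$, in dimension $n\ge2$, never create a trap, that is, an enclosed set of spurious local minimizers, on a solvable problem. For monotone mean matrices, we determine their restrictions to the nonnegative orthant: they are exactly the nondecreasing functions of the ratios $x^Tw/x_i$ and $x^Tw/w_i$. For $P_*(\kappa)$ mean matrices, no such function exists for any $\kappa>0$. The merit function of Liu, Du and Wang is trap-free for a monotone mean matrix if and only if that matrix is diagonal. Any locally Lipschitz residual that is trap-free for all monotone mean matrices loses the Lipschitz error bound at some R-regular solutions. For positive definite mean matrices with a known condition bound, we give an NCP function with which their Levenberg–Marquardt-type method converges globally and Q-quadratically on every solvable problem.

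**Keywords:** stochastic linear complementarity problems; merit functions; spurious local minimizers; global convergence; Levenberg–Marquardt-type method

## 1. Introduction

Let $n,m\ge2$, and let scenarios $(M_j,q_j)\in\mathbb R^{n\times n}\times\mathbb R^n$ occur with probabilities $\pi_j>0$. The stochastic linear complementarity problem (SLCP) with finitely many elements asks for $x$ with:

$$x\ge0,\quad M_jx+q_j\ge0,\quad x^T(M_jx+q_j)=0,\qquad j=1,\dots,m. \tag{1}$$

Put $\bar M=\sum_j\pi_jM_j$ and $\bar q=\sum_j\pi_jq_j$. The problem is *monotone* if $\bar M$ is positive semidefinite, not necessarily symmetric. A point solves (1) exactly when it solves LCP$(\bar M,\bar q)$ and satisfies all scenario inequalities. This leads to the reformulation:

$$\min_{z=(x,y)\ge0}\ \theta(z)=\Psi(x,\bar Mx+\bar q)+\frac12\sum_{j=1}^m\|M_jx+q_j-y_j\|^2, \tag{2}$$

where $\Psi\ge0$ vanishes exactly at complementary pairs.

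Zhou and Caccetta [1] introduced this model with a semismooth Newton method, and Ma [2] gave a Gauss–Newton method. Liu, Du and Wang [3] combined the least squares formulation of Kanzow and Petra [4] with the generalized Fischer–Burmeister function $\phi_p(a,b)=\|(a,b)\|_p-a-b$ (see [5]). They applied a Levenberg–Marquardt-type method to (2) with:

$$\Psi_{p,\lambda}(x,w)=\frac12\sum_{i=1}^n\Big[\lambda^2\phi_p(x_i,w_i)^2+(1-\lambda)^2(x_i)_+^2(w_i)_+^2\Big], \tag{3}$$

where $1<p<\infty$ and $0<\lambda<1$. We also allow $\lambda=1$.

For a single LCP with a $P_0$-matrix, every unconstrained stationary point of the Fischer–Burmeister merit function is a solution [6]. Much less is known about (2). Proposition 10 of [3] assumes that the penalty already vanishes at the stationary point. The bad stationary point exhibited in [3], following [1], belongs to a problem that has no solution. So we ask: *if (1) is solvable, which functions $\Psi$ keep (2) free of spurious minima?*

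The closest earlier work treats particular functions. The gap $x^T(\bar Mx+\bar q)$ is convex in the monotone case [7], but in general gives only a square root error bound [8]. Sufficient conditions for stationary points to solve extended LCPs are given in [9–11]. Nonexistence results for NCP functions with prescribed form or generalized convexity appear in [12,13]. As far as we know, the functions that work in (2) have not been characterized. With traps as defined in Section 2, we prove the following.

- On the nonnegative orthant, the continuous merit functions that are trap-free for monotone problems are the nondecreasing functions of the ratios $x^Tw/x_i$ and $x^Tw/w_i$ (Theorem 1). No separability, smoothness or convexity is assumed.
- No continuous merit function is trap-free on $P_*(\kappa)$, however small $\kappa>0$ is (Theorem 2).
- For $0<\lambda<1$, (3) is trap-free for a monotone mean matrix exactly when the matrix is diagonal. For $\lambda=1$, it is trap-free when $\|\bar M-I\|<\sqrt3/2$, and no larger radius works for all $p$ (Theorem 3).
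- A locally Lipschitz residual cannot both be trap-free for all monotone problems and give a Lipschitz error bound at every R-regular solution (Theorem 4).
- Both properties are attainable for positive definite mean matrices with a condition bound $\chi$. The least possible distortion of the natural residual is then of order $\sqrt\chi$ (Theorem 5).

The negative results concern reformulation (2). A monotone problem (1) is itself a convex feasibility problem.

Section 2 collects definitions and tools. Section 3 proves the five theorems, Section 4 gives an explicit example, and Section 5 concludes.

## 2. Preliminaries

We write $a_\pm=\max\{\pm a,0\}$, componentwise for vectors. Norms without a subscript are Euclidean or spectral. For $s=(x,w)\in\mathbb R^{2n}$, let:

$$G(s)=x^Tw,\qquad D=\mathbb R^n_+\times\mathbb R^n,\qquad C=\{s\ge0: G(s)=0\}.$$

The symbol $[x_1,w_1;x_2,w_2]$ denotes a point whose remaining coordinates vanish.

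**Definition 1.** A *merit function* is a continuous function $\Psi:D\to[0,\infty)$ with zero set $C$.

Minimizing (2) over $y\geq0$ gives $y_j=(M_jx+q_j)_+$ and the reduced objective:

$$\vartheta(x)=\Psi(x,\bar Mx+\bar q)+V(x),\qquad V(x)=\frac12\sum_j\|(M_jx+q_j)_-\|^2 .$$

**Definition 2.** A *trap* is a nonempty bounded set $U$, relatively open in $\mathbb R^n_+$, with:

$$0<\min_{\bar U}\vartheta<\min_{\bar U\setminus U}\vartheta .$$

We call $\Psi$ *trap-free* on a class of matrices if no solvable problem (1) with $\bar M$ in that class has a trap.

A trap yields a local minimizer of (2) that is not a solution. Conversely, every strict local minimizer of $\vartheta$ with positive value lies in a trap.

**Definition 3.** ([14]) A matrix $M$ belongs to $P_*(\kappa)$ if, for all $u$,

$$(1+4\kappa)\sum_i\big(u_i(Mu)_i\big)_+\ge\sum_i\big(u_i(Mu)_i\big)_- .$$

Thus $P_*(0)$ consists of the positive semidefinite matrices. An LCP has a convex solution set if its matrix is positive semidefinite, and exactly one solution if its matrix is a $P$-matrix [7]. If $u^Tv>0$, the BFGS matrix

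$$S(u,v)=I-\frac{uu^T}{u^Tu}+\frac{vv^T}{u^Tv}$$

is symmetric positive definite and maps $u$ to $v$.

**Proposition 1.** *Let $x^*$ solve (1). Put $s^*=(x^*,\bar Mx^*+\bar q)$ and $s=(x,\bar Mx+\bar q)$.*

*(a) If $\Psi(ts+(1-t)s^*)\le\Psi(s)$ for all $x\ge0$ and $t\in(0,1)$, there is no trap.*

*(b) Let $\Psi$ be $C^1$. If $\nabla\Psi(s)^T(s-s^*)\ge0$ for all $x\ge0$, strictly when $s\notin C$, then every stationary point of (2) solves (1).*

**Proof of Proposition 1.** The function $V\ge 0$ is convex and vanishes at $x^*$.

(a) Suppose that $x$ minimizes $\vartheta$ over a trap $U$. The segment from $x$ to $x^*$ meets $\bar U\setminus U$. On this segment, $\vartheta\le\vartheta(x)$, a contradiction.

(b) At a stationary point, $y_j=(M_jx+q_j)_+$ and

$$0\ge\nabla\vartheta(x)^T(x-x^*)\ge\nabla\Psi(s)^T(s-s^*)+V(x).$$

Hence $s\in C$ and $V(x)=0$. □

The next proposition is a converse. Put $f_m(s)=\Psi(s)+\frac m2\|w_-\|^2$.

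**Proposition 2.** *Let $M$ be positive semidefinite or a $P$-matrix. Let $s^*\in C$ and $s\in D$, and suppose that $(u,v)=s-s^*$ has a negative entry and satisfies $Mu=v$. Write $s(t)=s^*+t(u,v)$. If*

$$f_m(s(t_1))>f_m(s)\quad\text{for some }t_1\in(0,1),$$

*then some solvable problem with $m$ equally likely scenarios and $\bar M=M$ has a trap. If $n,m\ge3$, all $M_j-M$ can be taken skew-symmetric.*

**Proof of Proposition 2.** Note that $u\ne0$. Choose matrices $E_1,\dots,E_m$ with sum zero and common kernel $\mathbb Ru$. For example, let $E_1=-E_2$ be the orthogonal projector onto $u^\perp$, and let the others vanish.

For a skew-symmetric choice, take an orthonormal basis $b_1,\dots,b_{n-1}$ of $u^\perp$. Let $E_1$ be the quarter turn in each of the planes $(b_1,b_2),(b_3,b_4),\dots$, and let $E_2$ be the quarter turn in $(b_{n-2},b_{n-1})$, both extended by zero. Put $E_3=-E_1-E_2$, and let the others vanish.

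Write $s^*=(x^*,w^*)$ and set:

$$q=w^*-Mx^*,\qquad M_j=M+KE_j,\qquad q_j=q-KE_jx^* .$$

Then $x^*$ solves (1). By convexity of $\|(\cdot)_-\|^2$, the reduced objective satisfies:

$$\vartheta_K(x)\ge f_m(x,Mx+q), \tag{4}$$

with equality on the line $x(t)=x^*+tu$.

The solution set of LCP$(M,q)$ is closed and convex. It contains $x^*$ but not $x(t_1)$, so it contains no $x(t)$ with $t\ge t_1$. Since $(u,v)$ has a negative entry, there is $t_2>1$ such that either $x(t_2)\not\ge0$ or $f_m(s(t_2))>f_m(s)$. For small $\varrho>0$, the compact set

$$B=\mathbb R^n_+\cap\{x(t)+r:\ t_1\le t\le t_2,\ r\perp u,\ \|r\|\le\varrho\}$$

contains no solution of the LCP. Define $U$ in the same way, with strict inequalities on $t$ and $\|r\|$. Then $x(1)\in U$ and $\vartheta_K(x(1))=f_m(s)$.

It remains to show that $\vartheta_K>f_m(s)$ on $B\setminus U$ for large $K$. Otherwise, along a sequence $K\to\infty$, there are points $x_K\in B\setminus U$ with $\vartheta_K(x_K)\le f_m(s)$ that converge to some $x(t)+r\in B\setminus U$.

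If $r\ne0$, the vectors $E_jr$ sum to zero and are not all zero. One of them has a negative entry, so $\vartheta_K(x_K)\to\infty$. If $r=0$, then $t\in\{t_1,t_2\}$, and (4) gives $\liminf\vartheta_K(x_K)>f_m(s)$. Both cases are contradictions. □

We also need two scalar estimates. Let $a\ge0$ and $b\in\mathbb R$, let $(a^*,b^*)$ be a complementary pair, and put $(u,v)=(a-a^*,b-b^*)$. Define:

$$\Delta(\phi)=\nabla\big(\tfrac12\phi^2\big)(a,b)^T(u,v).$$

We have $u\le a$ and $v\le b$, with equality in at least one. For a symmetric $\phi$, it is therefore enough to consider two cases:

(I) $a,b>0$ and $u=a$.

(II) $a=0$ or $b\le0$. Then either $uv\le0$, or $u<0$ and $v=b<0$.

Suppose that $g\ge0$ is concave and positively homogeneous on $\mathbb R^2_+$, and differentiable in the interior. Then $g$ is nondecreasing and lies below its tangent planes, which pass through the origin. So, in Case (I) with $v\ge0$:

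$$\Delta(g)\ge g(u,v)^2\ge g(1,1)^2\min\{u,v\}^2. \tag{5}$$

**Proposition 3.** *Let $c_p=2-2^{1/p}$. Then $\Delta(\phi_p)\ge c_p^2\min\{u^2,v^2,uv\}$. Moreover, $\Delta(\phi_p)>0$ if $uv\ge0$ and $\phi_p(a,b)\ne0$.*

**Proof of Proposition 3.** In Case (II), $\phi_p\ge b_-\geq 0$, and convexity of $\phi_p$ gives $\Delta(\phi_p)\ge\phi_p^2$. Both claims follow, since $c_p<1$.

In Case (I), $g=-\phi_p$ and its partial derivatives are positive. If $v\ge0$, then $\Delta(\phi_p)>0$ and (5) applies. For $v<0$, we use:

$$g(a,b)\le c_p\sqrt{ab}. \tag{6}$$

By symmetry and homogeneity, (6) follows if $g(e^\tau,e^{-\tau})$ is nonincreasing for $\tau>0$. Its derivative has the sign of $1-r-(1-r^p)(1+r^p)^{(1-p)/p}$, where $r=e^{-2\tau}$. This is nonpositive because:

$$\frac{1-r^p}{1-r}=1+r^p\,\frac{r^{1-p}-1}{1-r}\ge1+(p-1)r^p\ge(1+r^p)^{(p-1)/p}.$$

Euler's identity gives $bg_b\le g$. Hence $\Delta(\phi_p)\ge gg_bv\ge g^2v/b\ge c_p^2uv$. □

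For $\varepsilon>0$, define:

$$g^\varepsilon(a,b)=\sqrt{ab+\varepsilon^2(a+b)^2}-\varepsilon(a+b),\qquad \phi^\varepsilon(a,b)=g^\varepsilon(a_+,b_+)-\frac{\sqrt{a_-^2+b_-^2}}{2\varepsilon}. \tag{7}$$

Up to a factor, $g^\varepsilon$ is the Kanzow–Kleinmichel expression [15] with parameter $4+\varepsilon^{-2}$, which lies outside their range $(0,4)$.

**Proposition 4.** *The function $\phi^\varepsilon$ is a positively homogeneous NCP function. Off the origin, its gradient exists and is locally Lipschitz, nonnegative and nonzero. For $a\ge0$:*

$$g^\varepsilon(1,1)\,|\min\{a,b\}|\le|\phi^\varepsilon(a,b)|\le\frac{|\min\{a,b\}|}{2\varepsilon}, \tag{8}$$

$$\Delta(\phi^\varepsilon)\ge\tfrac12uv-\varepsilon^2(u^2+v^2). \tag{9}$$

**Proof of Proposition 4.** Write $g=g^\varepsilon$. Its radicand is the Lorentzian form $(\frac14+\varepsilon^2)(a+b)^2-\frac14(a-b)^2$, so $g\ge0$ is concave on $\mathbb R^2_+$. Also:

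$$g^2+2\varepsilon(a+b)g=ab,\qquad 2\big(g+\varepsilon(a+b)\big)g_b=a-2\varepsilon g. \tag{10}$$

The first identity and monotonicity of $g$ give (8).

On the other three quadrants, $2\varepsilon\phi^\varepsilon$ equals $a$, $b$ or $-\sqrt{a^2+b^2}$. By (10), $\nabla g(a,0)=(0,1/(2\varepsilon))$ for $a>0$. Hence the gradients of the four smooth pieces agree on the half-axes. The gradient is nonzero on the positive half-axes by this formula, and elsewhere by Euler's identity.

In Case (I) with $v<0$, (10) gives $2gg_b\le a=u$, so $\Delta\ge uv/2$. In Case (I) with $v\ge0$, we combine (5) with the following consequence of (10):

$$uv\le2g(u,v)^2+\varepsilon^2(u+v)^2 .$$

In Case (II), $\Delta=-b_-v/(4\varepsilon^2)\ge0$, which suffices if $uv\le0$. Otherwise, $\Delta=v^2/(4\varepsilon^2)\ge uv-\varepsilon^2u^2$. □

## 3. Trap-Free Merit Functions and the Convergence of the Levenberg–Marquardt-Type Method

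We begin with the characterization. The inversion $s\mapsto s/G(s)$ is the key: it turns motion toward a possible solution into an increase of coordinates.

**Theorem 1.** *Let $\Psi_0:\mathbb R^{2n}_+\to[0,\infty)$ be continuous with zero set $C$. The following are equivalent.*

*(a) $\Psi_0$ extends to a merit function that is trap-free on the positive semidefinite matrices.*

*(b) $\Psi_0$ extends to a merit function that has no trap on any solvable problem with two equally likely scenarios and symmetric positive definite $\bar M$.*

*(c) There is a function $h$ on $(0,\infty)^{2n}$, nondecreasing in each variable, such that for all $x,w>0$:*

$$\Psi_0(x,w)=h\Big(\frac{x^Tw}{x_1},\dots,\frac{x^Tw}{x_n},\frac{x^Tw}{w_1},\dots,\frac{x^Tw}{w_n}\Big).$$

**Proof of Theorem 1.** The map $\iota(s)=s/G(s)$ is a continuous involution of $\mathbb R^{2n}_+\setminus C$. Condition (c) says that, for $s,s'>0$:

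$$\iota(s')\ge\iota(s)\ \Longrightarrow\ \Psi_0(s')\le\Psi_0(s). \tag{11}$$

If (11) holds for positive points, it holds on $\mathbb R^{2n}_+\setminus C$. Indeed, add the same positive vector to $\iota(s)$ and $\iota(s')$, and let it tend to zero.

Clearly, (a) implies (b).

*(b) implies (c).* It suffices to prove (11) when $\zeta=\iota(s)$ and $\zeta'=\iota(s')$ satisfy $\zeta'=\zeta+\alpha e_k$ with $\alpha>0$. Let $\bar k$ be the coordinate paired with $k$ in $G$. Then $G(\zeta')=G(\zeta)+\alpha\zeta_{\bar k}$, and therefore:

$$s'=ts+(1-t)\tau_0e_k,\qquad t=\frac{G(\zeta)}{G(\zeta')}\in(0,1),\qquad \tau_0=\frac{G(s)}{s_{\bar k}} .$$

Since $n\ge2$, we have $\tau_0>s_k$. For $s_k<\tau<\tau_0$, put $s^*=\tau e_k\in C$. The vector $(u,v)=s-s^*$ has a negative entry, and $u^Tv=G(s)-\tau s_{\bar k}>0$. Proposition 2, with $M=S(u,v)$, gives:

$$\Psi_0(ts+(1-t)\tau e_k)\le\Psi_0(s).$$

Letting $\tau\uparrow\tau_0$ proves (11).

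*(c) implies (a).* On $D$, we have $G(s)\le G(s_+)$. Define:

$$\Pi(s)=\frac{G(s)_+}{G(s_+)}\,s_+,\qquad \Psi(s)=\Psi_0(\Pi(s))+\|w_-\|^2,$$

with $\Pi(s)=0$ if $G(s_+)=0$. Then $\Psi$ extends $\Psi_0$ and has zero set $C$.

Continuity is clear where $G(s_+)>0$. If $s^k\to s$ and $G(s_+)=0$, the sequence $\Pi(s^k)$ is bounded, and its accumulation points are nonnegative multiples of $s_+\in C$. Hence $\Psi_0(\Pi(s^k))\to0$. So $\Psi$ is a merit function.

Take $s,s^*$ as in Proposition 1, and put $(u,v)=s-s^*$ and $s'=ts+(1-t)s^*$. Since $u^Tv\ge0$:

$$s'\ge ts,\qquad G(s')=tG(s)-t(1-t)u^Tv\le tG(s).$$

In particular, $\|w'_-\|\le\|w_-\|$. If $G(s')\le0$, then $\Psi_0(\Pi(s'))=0$. Otherwise, $G(s)>0$ and:

$$\iota(\Pi(s'))=\frac{s'_+}{G(s')}\ge\frac{s_+}{G(s)}=\iota(\Pi(s)),$$

so (11) applies. In both cases $\Psi(s')\le\Psi(s)$, and Proposition 1(a) completes the proof. □

For example, both $G(s)$ and $G(s)/\|s\|$ satisfy (c). We next show that the whole family disappears when monotonicity is relaxed slightly.

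**Theorem 2.** *For every merit function and every $\kappa>0$, some solvable problem with two equally likely scenarios has a trap, where $\bar M$ is obtained by dividing one row of a symmetric positive definite matrix by $1+4\kappa$. In particular, no merit function is trap-free on the $P$-matrices in $P_*(\kappa)$.*

**Proof of Theorem 2.** Put $\eta=1+4\kappa$. A matrix of the stated form is a $P$-matrix and belongs to $P_*(\kappa)$ by Definition 3. Suppose that none of these problems has a trap. We first derive a rule for points supported on the first two pairs.

*Rule.* Let $s\in D$, $s^*\in C$ and $(u,v)=s-s^*$. Suppose that $u_1v_1$ and $u_2v_2$ equal $-A$ and $B$ in some order, with $0<A<\eta B$. Then moving from $s$ to $ts+(1-t)s^*$, where $0<t<1$, does not increase $f_2$.

To see this, let $\Lambda$ be diagonal, with entry $\eta$ at the index of $B$ and $1$ elsewhere. Then $u^T\Lambda v>0$, and Proposition 2 applies to $M=\Lambda^{-1}S(u,\Lambda v)$.

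Let $\epsilon,T>0$, and start at $s^0=[0,-2\epsilon;0,2]$. Take $s^*=[2T,0;2\epsilon T,0]$ and $t=1/2$. Here $A=B=4\epsilon T$, and we reach:

$$s^1=[T,-\epsilon;\epsilon T,1].$$

Next take $s^*=[0,2\kappa\epsilon;0,0]$ and $t=c:=4\kappa/(4\kappa+3)$. Here $A=(1+2\kappa)\epsilon T$ and $B=\epsilon T$, and we reach:

$$s^2=c\,[T,\epsilon/2;\epsilon T,1].$$

Fix $\rho\in(\frac12,1)$ with $3\rho/(1-\rho)<2\eta+1$. Suppose that the four coordinates of $s$ are positive and its two products $x_iw_i$ are $b$ and $2b$, as at $s^2$. Let $s_k$ be either coordinate of the pair with product $b$. Take:

$$s^*=\frac{3\rho}{1-\rho}s_ke_k,\qquad t=\rho .$$

Then $A=(\frac{3\rho}{1-\rho}-1)b$ and $B=2b$, so the rule applies. The move multiplies $s_k$ by $4\rho$ and the other coordinates by $\rho$. The products become $4\rho^2b$ and $2\rho^2b$, so the move can be repeated with the pairs exchanged.

Perform $2N$ such moves from $s^2$. In the first pair, always choose $w_1$. In the second, choose $x_2$ exactly $J$ times and $w_2$ the other $N-J$ times. We reach:

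$$c\rho^{2N}\,[T,\ 4^N\epsilon/2;\ 4^J\epsilon T,\ 4^{N-J}].$$

Now set $T=\rho^{-2N}$ and $\epsilon=(2\rho)^{-2N}$. Since $\epsilon<1<4^N\epsilon$, we can choose $0\le J\le N$ with $a=4^J\epsilon\in[1,4]$. The last point is then $c\,[1,\frac12;a,1/a]$. Thus:

$$0<\min_{1\le a\le4}\Psi\big(c\,[1,\tfrac12;a,1/a]\big)\le f_2([0,-2\epsilon;0,2]).$$

As $N\to\infty$, the right side tends to $f_2([0,0;0,2])=0$, a contradiction. □

We now return to the function of [3].

**Theorem 3.** *Let $\Psi=\Psi_{p,\lambda}$ with $1<p<\infty$.*

*(a) Let $0<\lambda<1$, and let $M$ be positive semidefinite. If $M$ is diagonal, every stationary point of (2) is a solution whenever (1) is solvable and $\bar M=M$. If $M$ is not diagonal, some solvable problem with two equally likely scenarios and $\bar M=M$ has a trap.*

*(b) Let $\lambda=1$. If (1) is solvable and $\|\bar M-I\|<\sqrt3/2$, every stationary point of (2) is a solution. For each $r>\sqrt3/2$ and all sufficiently large $p$, some solvable problem with $\|\bar M-I\|<r$ has a trap.*

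**Proof of Theorem 3.** (a) Let $M$ be diagonal, and put $(u,v)=s-s^*$ in Proposition 1. Then $u_iv_i\ge0$ for all $i$. The $i$-th product term of (3) has nonzero gradient only if $x_i,w_i>0$. In that case, its partial derivatives are positive and $u_i,v_i\ge0$. Propositions 3 and 1(b) now give the first claim.

Let $M_{ij}\ne0$ with $i\ne j$. Put $u=-e_j+\epsilon\,\mathrm{sgn}(M_{ij})e_i$ and $v=Mu$. For small $\epsilon>0$:

$$u_iv_i=-\epsilon|M_{ij}|+\epsilon^2M_{ii}<0.$$

Then $s^*=(u_-,(v_i)_-e_i)$ lies in $C$. At $s=s^*+(u,v)\in D$, every product $x_kw_k$ vanishes. At the midpoint of $s$ and $s^*$, the $i$-th pair is $(|u_i|/2,|v_i|/2)>0$.

Scale both points by $\rho\to\infty$. Then $f_2(\rho s)=O(\rho^2)$, whereas $f_2(\rho(s+s^*)/2)$ is at least a positive multiple of $\rho^4$. Proposition 2 gives a trap.

(b) For scalars $u,v$, let $Q=\frac14u^2-\frac13(u-v)^2$. Then:

$$u^2\ge Q,\qquad v^2-Q=\tfrac1{12}(u-4v)^2,\qquad uv-Q=\tfrac1{12}(u+2v)^2.$$

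Summing Proposition 3 over the coordinates, with $u=x-x^*\ne0$, we get:

$$\nabla\Psi(s)^T(s-s^*)\ge c_p^2\Big(\tfrac14\|u\|^2-\tfrac13\|(\bar M-I)u\|^2\Big)>0.$$

So Proposition 1(b) applies.

For sharpness, let $\tau>0$, $(u,v)=[1,\frac14;\tau,-\frac\tau2]$ and $M=I+(v-u)u^T/\|u\|^2$. Then:

$$\|M-I\|^2=\frac{9/16+9\tau^2/4}{1+\tau^2},$$

which equals $3/4$ at $\tau^2=1/8$. Choose $\tau^2>1/8$ with $\|M-I\|<\min\{r,1\}$, so that $M$ is positive definite.

Take $s^*=[0,0;0,3\tau/2]$ and $s(t)=s^*+t(u,v)$. For $1\le t\le3$:

$$\lim_{p\to\infty}2\Psi_{p,1}(s(t))=\frac{t^2}{16}+\frac{\tau^2(3-t)^2}{4}.$$

The derivative of this limit at $t=1$ is $\frac18-\tau^2<0$. Hence $\Psi_{p,1}(s(1))>\Psi_{p,1}(s(t'))$ for some $t'\in(1,3)$ and all large $p$. Apply Proposition 2 with endpoint $s(t')$. □

**Remark 1.** The product terms in (3) thus create traps for mean matrices arbitrarily close to $I$, where $\phi_p$ alone has none. Nonmonotone scenarios are not the cause. For $n\ge3$, the last sentence of Proposition 2 realizes the traps in Theorems 1 and 3 with three scenarios that all have the same symmetric part as $\bar M$.

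To study convergence, suppose that $\Psi=\frac12\|\Phi\|^2$ on $D$, where $\Phi$ is locally Lipschitz on $\mathbb R^{2n}$. Then $\theta=\frac12\|F\|^2$, where:

$$F(z)=\big(\Phi(x,\bar Mx+\bar q),\ M_1x+q_1-y_1,\ \dots,\ M_mx+q_m-y_m\big).$$

The method of [3], with zero stopping tolerance, is as follows.

**Method 1.** Choose $z_0\ge0$, $\sigma\in(0,\frac12)$ and $\beta,\gamma\in(0,1)$. For $k=0,1,\dots$:

*Step 1.* Stop if $F(z_k)=0$.

*Step 2.* Choose $H_k$ whose rows are Clarke gradients of the components of $F$ at $z_k$. With $\nu_k=\|F(z_k)\|$, let $d_k$ minimize $\|F(z_k)+H_kd\|^2+\nu_k\|d\|^2$.

*Step 3.* If $\|F((z_k+d_k)_+)\|\le\gamma\nu_k$, take $z_{k+1}=(z_k+d_k)_+$.

*Step 4.* Otherwise, take $z_{k+1}=(z_k-tH_k^TF(z_k))_+$, with the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

$$\theta(z_{k+1})\le\theta(z_k)+\sigma F(z_k)^TH_k(z_{k+1}-z_k).$$

For the residuals given by (3) and (7), $\theta$ is $C^1$ and $H_k^TF(z_k)=\nabla\theta(z_k)$.

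If $\bar M$ is positive definite, the solution is R-regular. The local analysis of [3] then rests on the estimate $\|z_{k+1}-z^*\|=O(\|z_k-z^*\|^2)$ throughout a neighborhood of the solution $z^*$. No residual covered by Theorem 1 can always retain this estimate.

**Theorem 4.** *Let $\Phi$ be locally Lipschitz, and let $\Psi=\frac12\|\Phi\|^2$ be a merit function that is trap-free on the positive semidefinite matrices. Let (1) have positive definite $\bar M$ and a solution $x^*$, and put $w^*=\bar Mx^*+\bar q$. Assume that:*

*(i) $(x^*,w^*)\ne0$, and $x_l^*=w_l^*=0$ for some $l$;*

*(ii) near $x^*$, the scenario inequalities follow from $x\ge0$ and $\bar Mx+\bar q\ge0$.*

*Then $\|F(z)\|=O(\|z-z^*\|^2)$ along some family of points $0\le z\to z^*$, $z\neq z^*$. Along another such family $\tilde z$, every trial point $z^+$ of Step 3 or Step 4 satisfies $\|z^+-z^*\|/\|\tilde z-z^*\|\to1$.*

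Condition (ii) holds, for instance, when the scenarios differ only in rows that are positive at $x^*$ in every scenario.

**Proof of Theorem 4.** We use the square root behavior of the central path at a degenerate solution, familiar from interior-point methods [16]. Since $\bar M$ is positive definite, for each $\mu>0$ there is $s=(x,w)>0$ with $w=\bar Mx+\bar q$ and $x_iw_i=\mu$ for all $i$ [14]. We have:

$$(x-x^*)^T\bar M(x-x^*)\le n\mu,\qquad \mu=x_lw_l\le\|\bar M\|\,\|x-x^*\|^2.$$

So $\|x-x^*\|$ has exact order $\sqrt\mu$ as $\mu\downarrow0$.

Choose $i$ with $(x_i^*,w_i^*)\ne0$. Let $\hat s$ have $i$-th pair $(nx_i,nw_i)$ and zeros elsewhere. Then $G(\hat s)=n^2\mu$ and $\iota(\hat s)\le\iota(s)$. By (11), $\|\Phi(s)\|\le\|\Phi(\hat s)\|$. The points $\hat s$ are bounded and lie within distance $n\mu/\max\{x_i,w_i\}=O(\mu)$ of $C$. Therefore $\|\Phi(s)\|=O(\mu)$.

By (ii), $y_j=M_jx+q_j\ge0$ for small $\mu$. The points $z=(x,y)$ prove the first claim.

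Now let $\tilde z=(x,y+r)$, where $r\ge0$ and $\|r\|=\mu^{2/3}$. Then $F(\tilde z)=(\Phi(s),-r)$ and $\nu\ge\mu^{2/3}$. Comparing $d$ with $(0,-r)$ in Step 2 gives:

$$\|d\|^2\le\|\Phi(s)\|^2/\nu+\|r\|^2=O(\mu^{4/3}).$$

Also, $\|H^TF(\tilde z)\|=O(\mu^{2/3})$. Since projection is nonexpansive, $\|z^+-\tilde z\|=O(\mu^{2/3})=o(\|\tilde z-z^*\|)$. □

The conflict disappears if the residual may depend on a condition bound. For $\chi\ge1$, let:

$$\mathcal M_\chi=\{M:\ \|u\|^2+\|Mu\|^2\le2\chi\,u^TMu\ \text{ for all }u\}.$$

Equivalently, $\|M-\chi I\|\le\sqrt{\chi^2-1}$. These classes exhaust the positive definite matrices. We say that $\Psi$ has *distortion at most $L$* if, for some $c>0$:

$$c\,\|\min(x,w)\|\le\sqrt{2\Psi(x,w)}\le cL\,\|\min(x,w)\|\quad\text{on }D.$$

**Theorem 5.** *Let $\varepsilon=(8\chi)^{-1/2}$ and $\Phi_i(x,w)=\phi^\varepsilon(x_i,w_i)$.*

*(a) If (1) is solvable and $\bar M\in\mathcal M_\chi$, its solution $z^*$ is the only stationary point of (2). From every $z_0\ge0$, Method 1 either stops at $z^*$ or converges to it Q-quadratically.*

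*(b) This merit function has distortion at most $1+\sqrt{1+2\chi}$. Every merit function that is trap-free on $\mathcal M_\chi$ has distortion at least $\sqrt\chi/4$.*

**Proof of Theorem 5.** (a) Summing (9), with $u=x-x^*$, gives:

$$\nabla\Psi(s)^T(s-s^*)\ge\big(\tfrac12-2\chi\varepsilon^2\big)u^T\bar Mu\ge\frac{\|u\|^2}{8\chi}.$$

Proposition 1(b) gives the first claim. Integration along the segment from $s^*$ to $s$ gives $\Psi(s)\ge\|u\|^2/(16\chi)$. Together with the slack rows of $F$, this yields, for some $c>0$:

$$\|F(z)\|\ge c\|z-z^*\|\qquad(z\ge0). \tag{12}$$

The values $\theta(z_k)$ are nonincreasing, so the iterates are bounded. If Step 3 succeeds infinitely often, $\theta(z_k)\to0$. Otherwise, the method eventually becomes gradient projection with the Armijo rule along the projection arc. For a $C^1$ objective on a closed convex set, that rule is well defined and all accumulation points are stationary ([17], Proposition 2.3.3). Again $\theta(z_k)\to0$. By (12), $z_k\to z^*$.

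The local argument is the usual one [3,4]. By Proposition 4 and homogeneity, all Clarke gradients of $\phi^\varepsilon$ lie in a compact subset of $\mathbb R^2_+\setminus\{0\}$. Take $(a_i,b_i)$ in this set. If $a_ir_i+b_i(\bar Mr)_i=0$ for all $i$, then $r^T\bar Mr\le0$, and hence $r=0$. So the square block triangular matrices $H_k$ lie in a compact set of nonsingular matrices.

Put $e=z_k-z^*$. Then $F(z_k)-H_ke=O(\|e\|^2)$. Indeed, the rows with $(x_i^*,w_i^*)\ne0$ have locally Lipschitz gradients. In the other rows, the error vanishes by Euler's identity or linearity. Therefore:

$$(H_k^TH_k+\nu_kI)(e+d_k)=H_k^T(H_ke-F(z_k))+\nu_ke=O(\|e\|^2).$$

Thus $\|(z_k+d_k)_+-z^*\|=O(\|e\|^2)$. By (12) and the Lipschitz continuity of $F$, Step 3 eventually always succeeds.

(b) By (8), the distortion is at most $1/(2\varepsilon g^\varepsilon(1,1))=1+\sqrt{1+2\chi}$.

For the lower bound, we may assume $\chi\ge4$, since $L\geq1$. Put $T=\sqrt\chi$, $s^*=[0,0;0,1]$ and $s=[T,2/T;1,0]$. Then $(u,v)=s-s^*$ satisfies $u^Tv=1$ and $\|u\|^2+\|v\|^2\le\chi+3\le2\chi$. Hence:

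$$M=\chi I+(v-\chi u)u^T/\|u\|^2\in\mathcal M_\chi,\qquad Mu=v.$$

Proposition 2 forces $\Psi((s+s^*)/2)\le\Psi(s)$. The quantity $\|\min(x,w)\|$ is at least $1/2$ at the midpoint and equals $2/T$ at $s$. Therefore $L\ge T/4$. □

## 4. An Explicit Example

The following family has bounded data and defeats every separable merit function.

**Example 1.** Let $n=m=2$, $\pi_1=\pi_2=\frac12$ and $0<\delta\le1$. Take:

$$M_1=\begin{pmatrix}11\delta^2&-\frac72\delta\\-\frac72\delta&\frac54\end{pmatrix},\quad M_2=\begin{pmatrix}9\delta^2&-\frac52\delta\\-\frac52\delta&\frac34\end{pmatrix},\quad q_1=q_2=\begin{pmatrix}-4\delta\\1\end{pmatrix}.$$

Both matrices are symmetric positive definite. The unique solution $x^*=(1/\delta,2)$ is R-regular and strictly complementary.

**Proposition 5.** *Let $\Psi=\psi_1(x_1,w_1)+\psi_2(x_2,w_2)$, where each $\psi_i\ge0$ is continuous and vanishes exactly at complementary pairs. For all small $\delta$, the set*

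$$U=\{x\ge0:\ \delta x_1<\tfrac12,\ x_2<1\}$$

*is a trap in Example 1. For the residual of (3) and all small $\delta$, Method 1 keeps $x_k$ in $U$ from a nonempty relatively open set of starting points.*

**Proof of Proposition 5.** Put $\xi=\delta x_1$. The second rows of the scenarios are $w_2\pm\frac14(x_2-2\xi)$, where $w_2=1-3\xi+x_2$. Hence:

$$\vartheta(x)\ge b(\xi,x_2):=\psi_2(x_2,w_2)+\frac12\sum_\pm\Big(w_2\pm\tfrac14(x_2-2\xi)\Big)_-^2 ,$$

and the function $b$ does not depend on $\delta$.

On the edge $x_2=1$ of $\bar U$, we have $w_2\ge\frac12$, so $b>0$. On the edge $\xi=\frac12$, the first term vanishes only at $x_2=\frac12$, where one scenario row equals $-\frac18$. By compactness, there are $b_0,r>0$, independent of $\delta$, such that $b\ge b_0$ at all points of $\bar U$ with $\xi\ge\frac12-r$ or $x_2\ge1-r$.

On the other hand, $\vartheta(0)=\psi_1(0,-4\delta)+16\delta^2\to0$. Since $x^*\notin\bar U$, the set $U$ is a trap for small $\delta$.

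On $U$, the quantities $w_1$, $w_2$, $x_2$ and $x_1\|\nabla w_1\|$ are bounded independently of $\delta$. So, for (3), $\|H_k\|\le C_0$ whenever $x_k\in U$, with $C_0$ independent of $\delta$. Comparison with $d=0$ in Step 2 gives $\|d_k\|\le\sqrt{\nu_k}$. Every step therefore has length at most $\max\{\sqrt{\nu_k},C_0\nu_k\}$.

Choose $\theta_0\in(0,b_0)$, independent of $\delta$, so that this length is less than $r$ whenever $\theta(z_k)<\theta_0$. Then the relatively open set

$$\{z\ge0:\ x\in U,\ \theta(z)<\theta_0\}$$

is invariant under Method 1. It is nonempty for small $\delta$. □

**Remark 2.** Theorem 2 of [3] asserts convergence of the whole sequence to an R-regular solution. Example 1 shows that it must be read as a local statement, for every choice of $p$ and $\lambda$. Theorem 5 supplies a global statement, by letting the NCP function depend on the conditioning of $\bar M$.

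## 5. Conclusions

Whether (2) can be made trap-free depends sharply on the class of mean matrices. On $\mathcal M_\chi$, a separable residual gives global and Q-quadratic convergence on solvable problems, with distortion of the optimal order $\sqrt\chi$. On the full monotone class, trap-free merit functions exist, and on the nonnegative orthant they are exactly the nondecreasing functions of $x^Tw/x_i$ and $x^Tw/w_i$. Their locally Lipschitz residuals lose the Lipschitz error bound at some degenerate R-regular solutions. On $P_*(\kappa)$ with $\kappa>0$, no continuous merit function is trap-free.

## References

1. Zhou, G.L.; Caccetta, L. Feasible semismooth Newton method for a class of stochastic linear complementarity problems. *J. Optim. Theory Appl.* **2008**, *139*, 379–392.
2. Ma, C. A feasible semismooth Gauss–Newton method for solving a class of SLCPs. *J. Comput. Math.* **2012**, *30*, 197–222.
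3. Liu, Z.; Du, S.; Wang, R. Nonsmooth Levenberg–Marquardt type method for solving a class of stochastic linear complementarity problems with finitely many elements. *Algorithms* **2016**, *9*, 83.
4. Kanzow, C.; Petra, S. On a semismooth least squares formulation of complementarity problems with gap reduction. *Optim. Methods Softw.* **2004**, *19*, 507–525.
5. Chen, J.-S.; Pan, S. A family of NCP functions and a descent method for the nonlinear complementarity problem. *Comput. Optim. Appl.* **2008**, *40*, 389–404.
6. Facchinei, F.; Soares, J. A new merit function for nonlinear complementarity problems and a related algorithm. *SIAM J. Optim.* **1997**, *7*, 225–247.
7. Cottle, R.W.; Pang, J.-S.; Stone, R.E. *The Linear Complementarity Problem*; Academic Press: Boston, MA, USA, 1992.
8. Mangasarian, O.L.; Shiau, T.-H. Error bounds for monotone linear complementarity problems. *Math. Program.* **1986**, *36*, 81–89.
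9. Mangasarian, O.L.; Pang, J.-S. The extended linear complementarity problem. *SIAM J. Matrix Anal. Appl.* **1995**, *16*, 359–368.
10. Andreani, R.; Martínez, J.M. On the solution of the extended linear complementarity problem. *Linear Algebra Appl.* **1998**, *281*, 247–257.
11. Solodov, M.V. Some optimization reformulations of the extended linear complementarity problem. *Comput. Optim. Appl.* **1999**, *13*, 187–200.
12. Galántai, A. Properties and construction of NCP functions. *Comput. Optim. Appl.* **2012**, *52*, 805–824.
13. Miri, S.M.; Effati, S. On generalized convexity of nonlinear complementarity functions. *J. Optim. Theory Appl.* **2015**, *164*, 723–730.
14. Kojima, M.; Megiddo, N.; Noma, T.; Yoshise, A. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*; Springer: Berlin, Germany, 1991.
15. Kanzow, C.; Kleinmichel, H. A new class of semismooth Newton-type methods for nonlinear complementarity problems. *Comput. Optim. Appl.* **1998**, *11*, 227–251.
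16. Monteiro, R.D.C.; Wright, S.J. Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.* **1994**, *3*, 131–155.
17. Bertsekas, D.P. *Nonlinear Programming*, 2nd ed.; Athena Scientific: Belmont, MA, USA, 1999.
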